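# How many competitors can a distributed winner-take-all circuit arbitrate? Convergence without symmetric weights under fast inhibition

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Winner-take-all (WTA) modules can compete at a distance by driving each other's inhibitory neurons. Such interactions are reciprocal, but their strengths need not be equal, so the usual energy functions do not apply. We study when these threshold-linear networks still reach a decision. Throughout, inputs are constant and positive, weights are normalized by the inputs, the competitors share one time constant, and inhibition is sufficiently fast (how fast depends on the network).

Consider $n$ competitors whose net self-coupling lies in $[0,1)$. We prove that if every competitive weight exceeds $n$, then almost every trajectory converges to a maximal independent set of winners, on any graph and for any asymmetry. For all-to-all competition with weights in $[K,(1+\rho)K]$ and $\rho>0$, the largest size at which a decision is guaranteed is finite. As $K\to\infty$ it lies between $\max(1,1/\rho)K$ and $(1/\rho+4)K$, up to $o(K)$. For strong inhibition and small mismatch, capacity is therefore gain divided by mismatch. Finally, if firing rates saturate and self-excitation is strong, conditions on each unit's neighbors replace the bound on size.

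## 2 Introduction

Circuit models of cortical selection rely on competitors receiving a shared inhibitory signal. Because inhibitory axons are short, this signal must be assembled from many local copies. Rutishauser, Slotine and Douglas (2012) proposed a circuit that does so. In each WTA module an excitatory relay sums the activity of the candidates, and projects to the local inhibitory neuron and to those of competing modules. Extending their contraction analysis of single modules (Rutishauser, Douglas & Slotine, 2011), they argued that any number of modules can be combined, fully or selectively, provided each long-range weight lies in a given interval. Their calculation concerns Jacobians with a fixed set of active units. It leaves open whether a large network with unequal weights ever settles on one such set.

When the effective weights are symmetric, an energy function answers this question (Cohen & Grossberg, 1983; Hopfield, 1984; Hahnloser, Seung & Slotine, 2003). The outcomes of selective competition are then well understood (Xie, Hahnloser & Seung, 2002), and include maximal independent sets (Mooij & Kryven, 2024). Convergence is also known for competition through a single common signal (Grossberg, 1978), and generically for bipartite competition, which is cooperative after a change of signs (Hirsch, 1985). Without such structure, competitive systems can have arbitrary dynamics (Smale, 1976), and inhibitory threshold-linear networks show limit cycles and chaos (Morrison et al., 2024). Recent global results for asymmetric rate networks assume diagonal stability (Betteti et al., 2025; Retnaraj et al., 2026). This forces a unique equilibrium, and so excludes a hard WTA, which has one stable state for each possible outcome.

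Here we prove almost-global convergence for multistable networks with asymmetric weights on arbitrary graphs, when inhibition is fast and strong relative to network size (Theorem 1). For all-to-all competition we find how many competitors a given mismatch allows, exactly to leading order for strong inhibition and small mismatch (Theorems 2 and 3). We then give local conditions under which saturating modules can be combined in any number (Theorem 4).

The method measures the area of hypersurfaces. That competitive dynamics are organized by unordered hypersurfaces is due to Hirsch (1988). Related ideas are the Dulac-type criteria of Li and Muldowney (1993) and of van den Driessche and Zeeman (1998), the density functions of Rantzer (2001), and the use of divergence in WTA circuits by Rutishauser, Slotine and Douglas (2015). Our contribution is to show that remaining undecided forces area to grow exponentially, which can happen only on a null set.

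## 3 Results

### 3.1 Connectivity and dynamics

There are $n$ excitatory candidates $x_i$, divided into modules. Candidate $i$ belongs to module $a(i)$. Module $a$ has a relay $z_a$ and an inhibitory unit $u_a$:

$$
\begin{aligned}
\dot x_i+x_i&=f_i(v_i),\qquad v_i=I_i+\alpha_ix_i-\beta_{1,i}u_{a(i)},\\
\varepsilon\tau_a\dot z_a+z_a&=\sum_{j\in a}\beta_{2,j}x_j,\\
\varepsilon\tau_a'\dot u_a+u_a&=\sum_b\beta_{ab}z_b .
\end{aligned}\tag{1}
$$

This is the circuit of Rutishauser et al. (2012) with zero thresholds and individually chosen weights. Their $\beta_3$ is $\beta_{aa}$, and their $\beta_4$ is $\beta_{ab}$ for $a\ne b$. We allow $\alpha_i\ge0$, and $\beta_{ab}\ge0$ for $a\ne b$. The inputs, the remaining weights and the $\tau$'s are positive. Wiring is reciprocal: $\beta_{ab}>0$ if and only if $\beta_{ba}>0$.

The activation is $f_i(v)=\min(v^+,h_i)$, where $v^+=\max(v,0)$. **Until Section 3.5 there is no ceiling, so $h_i=\infty$.** Nonnegative states remain nonnegative, so $z$ and $u$ need no rectification. The parameter $\varepsilon\ge0$ sets the inhibitory lag. For $\varepsilon=0$ the state is $x$ alone.

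Measure $x_i$ and $v_i$ in units of $I_i$, so that all inputs become 1. The gain of the inhibitory path from $j$ to $i$ is then

$$
B_{ij}=\beta_{1,i}\,\beta_{a(i)a(j)}\,\beta_{2,j}\,I_j/I_i . \tag{2}
$$

Define the net self-coupling $s_i=\alpha_i-B_{ii}$, the competitive weights $W_{ij}=B_{ij}$ for $i\ne j$, with $W_{ii}=0$, and $M=\operatorname{diag}(s_i)-W$. Candidates are *neighbors*, written $i\sim j$, if $W_{ij}>0$. This defines the competition graph.

For $\varepsilon=0$ the circuit is $\dot x+x=f(\mathbf 1+Mx)$. With one candidate per module, every choice of $s_i$ and every nonnegative $W$ with zero diagonal and symmetric support can be realized.

We say that the network **decides** if, from Lebesgue-almost every nonnegative initial state, it converges to an equilibrium at which $\{i:x_i>0\}$ is a maximal independent set of the graph. On a complete graph this means exactly one winner. A statement holds **with fast inhibition** if it holds for all $0\le\varepsilon<\varepsilon_0$, where $\varepsilon_0>0$ may depend on the network.

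Put
$$
g_i(v)=1-v+s_if_i(v),\qquad H_i=\sum_jW_{ij}f_j(v_j).
$$
Let $D(t)$ be diagonal, with $D_i=1$ if $0<v_i<h_i$ and $D_i=0$ otherwise. A matrix is *Metzler* if its off-diagonal entries are nonnegative. The following reduction is proved in the Appendix.

**Lemma 1.** *Suppose that all $s_i<1$, or that all $h_i<\infty$. For every $\eta>0$, statements (a) and (b) hold with fast inhibition.*

*(a) Every nonnegative solution is bounded, and for all large $t$ it satisfies*
$$
\dot v_i=g_i(v_i)-H_i+\zeta_i(t),\qquad|\zeta_i|\le\eta. \tag{3}
$$
*For initial states in a bounded set fixed in advance, this holds for all $t\ge1$.*

*(b) The state space is a union of parallel affine slices, each parametrized by $x(0)\in\mathbb R^n$. On each slice, $\Phi_t:x(0)\mapsto x(t)$ is a bi-Lipschitz bijection whose inverse preserves the coordinatewise order. Its Jacobian equals, almost everywhere, the solution $X(t)$ of*
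$$
\dot X=-AX,\qquad X(0)=\mathrm{Id},\qquad A=\mathrm{Id}-D\widetilde M. \tag{4}
$$
*Here $-\widetilde M(t)$ is Metzler and $|\widetilde M_{ij}(t)-M_{ij}|\le\eta$.*

*(c) In each linear regime of (1), as $\varepsilon\to0$, $n$ eigenvalues tend to those of $-\mathrm{Id}+DM$. The real parts of the others tend to $-\infty$.*

For $\varepsilon=0$ we have $\zeta=0$, and (3) is the familiar passage from rates to currents (Miller & Fumarola, 2012).

### 3.2 Stability analysis

The analysis has three parts. We show that i) area cannot grow exponentially along typical trajectories, ii) a candidate that keeps returning to a certain level wins, and iii) candidates that stay below this level without losing expand area exponentially. In each argument $\eta$ is chosen small in terms of the network, and $\varepsilon_0$ is chosen afterwards.

#### 3.2.1 Growth of area

The matrix $X^{-T}\det X$ transports the area elements of hypersurfaces.

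**Lemma 2.** *In the setting of Lemma 1, for almost every nonnegative initial state,*
$$
\|X(t)^{-1}\|\det X(t)=O(t^2)\qquad(t\to\infty).
$$

*Proof.* Fix a slice and a cube $\mathcal C=[-R,R]^n$. Let $E$ be the set of $x(0)$ for which $x(t)\in\mathcal C$ for all $t\ge0$. Put $\Psi=\Phi_t^{-1}$, and let $\overline\Psi_i$ be $\Psi_i$ truncated to $[-R,R]$. This Lipschitz function is nondecreasing in every coordinate and agrees with $\Psi_i$ on $\Phi_t(E)$. Changing variables and integrating along lines in direction $j$ gives

$$
\int_E(X^{-1})_{ij}\det X=\int_{\Phi_t(E)}\partial_j\Psi_i\le\int_{\mathcal C}\partial_j\overline\Psi_i\le(2R)^n. \tag{5}
$$

The integrands are nonnegative. Hence $\sum_{t\in\mathbb N}t^{-2}(X(t)^{-1})_{ij}\det X(t)$ is finite almost everywhere on $E$. Since $A$ is bounded, the estimate extends to noninteger times. Take the union over integer $R$, and apply Fubini's theorem to the slices. ∎

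#### 3.2.2 Commitment to a winner

Say that candidate $i$ *wins* if, for all large $t$, $v_i>0$ and $v_j\le0$ for every $j\sim i$.

**Lemma 3.** *Suppose that levels $0<\theta_i<h_i$ satisfy*
$$
g_i(\theta_i)>0,\qquad \sup_{v\ge0}g_j(v)<W_{ji}\theta_i\quad\text{whenever }i\sim j. \tag{6}
$$
*If $\eta$ is small, then along any solution of (3) each candidate either wins or has $v_i<\theta_i$ for all large $t$.*

*Proof.* Choose $\theta_i^-\in(0,\theta_i)$ and $c>0$ such that $g_i\ge2c$ on $[\theta_i^-,\theta_i]$ and $\sup_{v\ge0}g_j\le W_{ji}\theta_i^--2c$ for $i\sim j$. For $\eta<c$,

$$
v_i\ge\theta_i^-,\quad j\sim i,\quad v_j\ge0\qquad\Longrightarrow\qquad\dot v_j\le-c. \tag{7}
$$

So $i$ wins if $v_i\ge\theta_i^-$ from some time on.

If neither alternative of the lemma holds, there is therefore a time $t_0$ with $v_i=\theta_i$ and $\dot v_i\ge0$. At this time $H_i\le g_i(\theta_i)+\eta$. By (7) with the roles exchanged, all neighbors are below their ceilings.

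As long as $v_i\ge\theta_i^-$, (7) makes $H_i$ decrease at a fixed positive rate until it vanishes. This takes at most a time $T$ independent of $\eta$. Meanwhile
$$
\dot v_i\ge g_i(v_i)-g_i(\theta_i)-2\eta .
$$
Gronwall's inequality gives $v_i\ge\theta_i-O(\eta)>\theta_i^-$ on $[t_0,t_0+T]$. Afterwards $H_i=0$ as long as $v_i\ge\theta_i^-$, and then $\dot v_i\ge c$ on $[\theta_i^-,\theta_i]$. Thus $v_i$ never falls to $\theta_i^-$, and $i$ wins, a contradiction. ∎

Let $U$ be the set of *undecided* candidates, those that are neither winners nor neighbors of winners. If $U$ is empty, the winners form a maximal independent set. Without ceilings the circuit then stays in one linear regime, in which $-\mathrm{Id}+DM$ has eigenvalues $s_i-1$ for the winners and $-1$ for the others. If all $s_i<1$, Lemma 1(c) gives convergence, with $x_i\to1/(1-s_i)$ for winners and $x_i\to0$ otherwise. It therefore suffices to show that $U$ is almost always empty.

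#### 3.2.3 Selective competition on any graph

Suppose that all $s_i<1$ and that $W_{ij}\ge K$ whenever $i\sim j$, where
$$
K>\ell:=\sum_i\max(1,1-s_i).
$$
Choose $\ell<\lambda<1/\theta<K$. Then (6) holds with $\theta_i=\theta$, because $g_j\le1$ on $[0,\infty)$ and $(1-s_i)\theta<1$.

Take a solution that satisfies the conclusion of Lemma 2, and suppose that $U\ne\emptyset$. From some time $t_0$ on, every $i\in U$ has $v_i<\theta$ and $H_i=\sum_{j\in U}W_{ij}v_j^+$. Restrict indices to $U$, and define a constant matrix $\widehat M$ by
$$
\widehat M_{ii}=s_i+\eta,\qquad \widehat M_{ij}=-(W_{ij}-\eta)\ \text{ if }i\sim j,\qquad \widehat M_{ij}=0\ \text{ otherwise}.
$$
Let $q$ solve
$$
\dot q=q-D\widehat M^Tq,\qquad q(t_0)=\mathbf 1. \tag{8}
$$
The coefficient matrix is Metzler, so $q\ge0$. We bound the growth of $q$ from both sides.

*Upper bound.* We have $\operatorname{tr}A\le\ell+n\eta$, so $\det X\ge e^{-(\ell+n\eta)t}$. By Lemma 2, $\|X^{-1}\|=O(e^{\gamma t})$ with $\gamma=\ell+(n+1)\eta>1$.

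Now $X^{-T}$ is a fundamental matrix of $\dot p=A^Tp$. The matrix $A$ is Metzler, and its block on $U$ dominates $\mathrm{Id}-D\widehat M$ entrywise. By comparison of nonnegative solutions and linearity, every solution of $\dot p=p-\widehat M^TDp$ is $O(e^{\gamma t})$. One such solution is $p=\widehat M^Tq$. Since $\dot q=q-Dp$, we obtain
$$
\|q\|=O(e^{\gamma t}). \tag{9}
$$

*Lower bound.* Weight each coordinate by
$$
\varphi_i=\lambda^{-1}e^{\lambda v_i-1}.
$$
Then $\varphi_i\ge v_i$, so $D_i\varphi_i\ge v_i^+$. Also $\lambda\varphi_i\le e^{\lambda\theta-1}<1$. From (3) and (8),

$$
\begin{aligned}
\frac d{dt}\sum_iq_i\varphi_i={}&\sum_iq_i\varphi_i\big[1-(s_i+\eta)D_i+\lambda g_i(v_i)+\lambda\zeta_i\big]\\
&+\sum_iq_i\sum_{j\sim i}\big[(W_{ij}-\eta)D_j\varphi_j-\lambda\varphi_iW_{ij}v_j^+\big].
\end{aligned}\tag{10}
$$

If $\eta\le K(1-e^{\lambda\theta-1})$, every term in the second line is nonnegative. Each directed weight is handled separately here, which is why symmetry is not needed. For the first line,
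$$
1-s_iD_i+\lambda g_i(v_i)=
\begin{cases}
\lambda+1-\lambda v_i,&v_i\le0,\\
\lambda+(1-s_i)(1-\lambda v_i),&0<v_i<\theta,
\end{cases}
$$
and both expressions are at least $\lambda$. So $\sum_iq_i\varphi_i$ grows at rate at least $\lambda-(1+\lambda)\eta$. The $\varphi_i$ are bounded, so $\|q\|$ grows at least as fast. For small $\eta$ this contradicts (9). We have proved our first result.

**Theorem 1.** *Suppose that all $s_i<1$, and that $W_{ij}>\sum_k\max(1,1-s_k)$ whenever $i\sim j$. Then the network decides with fast inhibition. In particular, if $0\le s_i<1$, it suffices that every nonzero competitive weight exceeds $n$. There is no restriction on the graph or on the ratios $W_{ij}/W_{ji}$.*

#### 3.2.4 All-to-all competition with small mismatch

When the inhibitory units are nearly synchronous, many more candidates can be accommodated. The reason is that new candidates can keep becoming active only if, on average, many are active together.

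Suppose that $K\le W_{ij}\le K+\delta$ for all $i\ne j$, that $s\le s_i<1$, and that $G=K+s$ satisfies $G>1$ and $(n-1)\delta<G(G-1)$. We may assume $\delta>0$. Choose $\mu$ with
$$
\frac{n-1}G<\mu<\frac{G-1}\delta .
$$

Consider only times at which (3) holds. Let $m(t)$ count the active candidates, those with $v_i>0$, and put $S=\sum_iv_i^+$. Almost everywhere on $\{S>0\}$,
$$
\dot S\ge m(1-\eta)-(1-s)S-(m-1)(K+\delta)S .
$$
While $S=0$ we have $\dot v_i\ge1-\eta$. So $S$ becomes positive, and by the last display it stays positive.

Put $S_0=(1+2\eta)/K$. For $S\le S_0$ and small $\eta$,
$$
\frac{\dot S}S\ge G-1-(m-1)\delta-3nK\eta\ge\delta(\mu+1-m). \tag{11}
$$
On the other hand, no candidate can become active while $KS>1+\eta$, because $v_j=0$ then implies $\dot v_j<0$. There are two cases.

*Case 1: at some time $S\ge S_0$ and $m\le\mu+1$.* While $KS>1+\eta$, the number $m$ cannot increase, so (11) prevents $S$ from falling below $S_0$. Both inequalities therefore persist, and the active set eventually equals a fixed nonempty set $\sigma$. If $|\sigma|=1$, its member wins and $U=\emptyset$.

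Suppose $|\sigma|=k\ge2$. The Perron eigenvalue of the Metzler matrix $\mathrm{Id}-M_{\sigma\sigma}$ is at least its smallest column sum. Subtracting this sum from the trace shows that the other eigenvalues add up to at most $-(k-1)(G-1)<0$. By Lemma 1(c), this linear regime has an eigenvalue with positive real part. Its bounded solutions lie in a proper affine subspace. The flow of (1) is bi-Lipschitz, so the initial states that reach such a subspace at an integer time form a null set.

*Case 2: $m>\mu+1$ whenever $S\ge S_0$.* By (11), the function $\psi=\log\min(S,S_0)$ satisfies $\dot\psi\ge\delta(\mu+1-m)$ almost everywhere. Since $\psi$ is bounded above,
$$
\int_0^t(m-1)\ge\mu t-O(1). \tag{12}
$$
Let $c(t)$ be the smallest column sum of $A(t)$. For $0\le\tau\le t$, the vector $\xi(\tau)=X(\tau)X(t)^{-1}\mathbf 1$ is nonnegative and satisfies $\frac d{d\tau}\mathbf 1^T\xi\le-c\,\mathbf 1^T\xi$. With Liouville's formula this gives
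$$
\mathbf 1^TX(t)^{-1}\mathbf 1\,\det X(t)\ge n\exp\int_0^t(c-\operatorname{tr}A).
$$
Moreover,
$$
c-\operatorname{tr}A=\min_j\sum_{i\ne j}(A_{ij}-A_{ii})\ge(m-1)(G-2\eta)-(n-1).
$$
By (12) and $\mu G>n-1$, area grows exponentially when $\eta$ is small. By Lemma 2, this case occurs only on a null set. This proves our second result.

**Theorem 2.** *Suppose that $K\le W_{ij}\le K+\delta$ for all $i\ne j$, that $s\le s_i<1$, and that $G=K+s>1$. If*
$$
(n-1)\,\delta<G(G-1), \tag{13}
$$
*then with fast inhibition almost every trajectory converges to a state with exactly one winner.*

The simulations of Rutishauser et al. (2012) use $\alpha=1.2$, $\beta_1=2$, $\beta_2=3$ and $\beta_3=\beta_4=0.1$. With equal inputs and arbitrary errors of up to 1% in each $\beta_4$, we may take $G=1.194$ and $\delta=0.012$. Then (13) holds for $n\le20$.

### 3.3 Speed of winner selection

The same estimates bound the decision time. Take $\varepsilon=0$, $n\ge2$, $0\le s_i<1$, and $2n<W_{ij}\le K'$ for all $i\ne j$. Put $\lambda=2n$ and $\theta=1/\lambda$.

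Let $v$ solve (3) with $\zeta=0$ and $v(0)$ uniform on $[0,\theta]^n$. This describes a network that starts from $x=0$ while its inputs rise as $1-(1-v_i(0))e^{-t}$ from small random baselines. Let $T_*$ be the first time at which some $v_i$ reaches $\theta$. By the proof of Lemma 3, that candidate wins.

Let $Y$ be the Jacobian of $v(0)\mapsto v(t)$. The vector $q=Y^{-T}\mathbf 1$ solves (8) with $\widehat M=M$ and $t_0=0$. When $\eta=0$, the estimate of (10) needs only $\lambda\theta\le1$. Before $T_*$ we have $\varphi_i\le1/\lambda$, and initially $\varphi_i\ge1/(e\lambda)$. Thus on $\{T_*>t\}$,
$$
\mathbf 1^TY^{-1}\mathbf 1\ge ne^{2nt-1},\qquad\det Y\ge e^{-nt}.
$$

Before $T_*$, each $v_i$ lies in $[1-(n-1)K'\theta,\theta]$, an interval of length at most $nK'\theta$. The inverse flow of (3) preserves order. So the argument for (5), with truncation to $[0,\theta]$, bounds the integral over $\{T_*>t\}$ of each of the $n^2$ entries of $Y^{-1}\det Y$ by $\theta(nK'\theta)^{n-1}$. Dividing by the initial volume $\theta^n$ yields

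$$
\Pr(T_*>t)\le e\,\big(nK'e^{-t}\big)^n. \tag{14}
$$

Under these assumptions, the winner is determined within $\log(nK')+1$ time constants with probability at least $1-e^{1-n}$.

### 3.4 Coupling too many WTAs

Next we show that the dependence on $n$ is unavoidable. Fix $s_i=s\in[0,1)$, and arrange $L\ge4$ groups of $k\ge2$ candidates on a ring. Competition is all-to-all. The weight is $w$ within a group, $w_-$ from a group to its successor, and $w_+$ otherwise. Replacing nodes by cliques is a standard device for threshold-linear networks (Curto, Geneson & Morrison, 2019). Here it creates a cyclic instability, like that of May and Leonard (1975), even when every pair of candidates is bistable.

If all members of group $j\in\mathbb Z_L$ have the same current $y_j$, then (3) with $\zeta=0$ becomes
$$
\dot y_j=1-y_j-\Gamma\Big(y_j^++c_-y_{j-1}^++c_+\sum_{l\ne j,j-1}y_l^+\Big), \tag{15}
$$
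where $\Gamma=(k-1)w-s$ and $c_\pm=kw_\pm/\Gamma$.

**Lemma 4.** *Consider a sequence of these networks along which*
$$
\Gamma\to\infty,\quad L\to\infty,\quad c_-\to\bar c_-\in(0,1),\quad c_+\to\bar c_+\in(1,\infty),\quad\limsup\frac{w+s}L<1.
$$
*Every sufficiently late member has, with fast inhibition, a nonempty open set of positive initial states whose solutions do not converge.*

*Proof.* Put $d=\bar c_+-1$ and $T=\log\big(1+d/(1-\bar c_-)\big)$. For a small fixed $\kappa>0$, define a box $\mathcal B$ by
$$
y_0=0,\qquad|\Gamma y_{-1}-1|\le\kappa,\qquad|y_{-j}+d|\le\kappa+de^{-(j-1)T/2}\quad(2\le j\le L-1).
$$
Require $\bar c_-(1+\kappa)<1$ and $\kappa<d(1-e^{-T/2})$. Then all groups other than $-1$ and $0$ start below a fixed negative level. Below, $o(1)$ refers to the sequence and is uniform over $\mathcal B$ and over the groups. Constants in $O(\kappa)$ depend only on $\bar c_\pm$.

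*Step 1: group $0$ displaces group $-1$.* Put $p=\Gamma y_{-1}$ and $q=\Gamma y_0$. While the other groups are silent, the equations for $p,q$ in the time $\Gamma t$ converge to
$$
p'=1-p^+-\bar c_+q^+,\qquad q'=1-q^+-\bar c_-p^+.
$$
In this system $p\le1+\kappa$ and $0\le q\le1$. For $\gamma=\max(\bar c_-,1/\bar c_+)<1$,
$$
(q-\gamma p)'=1-\gamma+(\gamma-\bar c_-)p^++(\gamma\bar c_+-1)q^+\ge1-\gamma.
$$
Hence $p\to-\infty$ and $q\to1$, uniformly in the initial data. In (15) there is therefore a time $O(1/\Gamma)$ at which $y_{-1}<0$ and $c_+\Gamma y_0>1$. Until then the other groups move by only $O(1/\Gamma)$, so they do remain silent.

*Step 2: group $1$ recovers.* Now only group $0$ is active, and $\Gamma y_0$ increases to $\Gamma/(\Gamma+1)$ at exponential rate $\Gamma+1$. Since $c_+\Gamma y_0>1$, all groups except $0$ and $1$ stay negative. On bounded time intervals, until $y_1$ reaches zero,
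$$
\begin{aligned}
y_1(t)&=1-\bar c_-+\big(y_1(0)-1+\bar c_-\big)e^{-t}+o(1),\\
y_j(t)+d&=\big(y_j(0)+d\big)e^{-t}+o(1)\qquad(j\ne0,1).
\end{aligned}
$$
Because $y_1=y_{-(L-1)}$, we have $|y_1(0)+d|\le\kappa+o(1)$. So $y_1$ reaches zero at a time $T+O(\kappa)+o(1)$, with $\dot y_1\ge1-c_->0$. For small $\kappa$ this time exceeds $3T/4$. At this time $\Gamma y_0=1+o(1)$, and for $1\le j\le L-2$,
$$
|y_{-j}+d|\le e^{-3T/4}\big(\kappa+de^{-(j-1)T/2}\big)+o(1)<\kappa+de^{-jT/2}.
$$
After shifting the labels by one, the state is in the relative interior of $\mathcal B$.

Repeating this $L$ times returns the state to the relative interior of $\mathcal B$. The cycle lasts $L\,(T+O(\kappa)+o(1))$, and each group has $y_j\ge0$ for a total time at most $T+O(\kappa)+o(1)$. By hypothesis we can fix $\kappa$ so that, for every late member of the sequence, $w+s$ times this bound is smaller than the shortest cycle. Fix such a member.

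*Step 3: ties within groups are stable.* Two members of one group satisfy
$$
\frac d{dt}(v_i-v_l)=-(v_i-v_l)+(w+s)(v_i^+-v_l^+).
$$
Their difference decays at rate 1 while the group is silent, and otherwise grows at rate at most $w+s-1$.

Let $\mathcal B_r$ consist of the vectors $v$ whose group means lie in $\mathcal B$ and whose within-group differences are at most $r$. It is a compact convex subset of a hyperplane. As $r\to0$, solutions from $\mathcal B_r$ approach those of (15) uniformly over a cycle. So for small $r$, transversality gives a continuous return map on $\mathcal B_r$, with group means returning to the interior of $\mathcal B$. By compactness, the time for which a group has an active member exceeds the bound of Step 2 by arbitrarily little. The differences therefore shrink over the cycle, and $\mathcal B_r$ is mapped into its relative interior. Brouwer's theorem gives a periodic solution $v^*$ through $\mathcal B_r$.

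*Step 4: the full circuit.* By compactness and Gronwall's inequality, there is $\eta>0$ such that any solution of (3) starting within $\eta$ of $\mathcal B_r$ follows a full cycle and enters $\mathcal B_r$. It then does so forever, and cannot converge.

The function $x^*(t)=\int_0^\infty e^{-\tau}v^*(t-\tau)^+\,d\tau$ is positive. Both $\mathbf 1+Mx^*$ and $v^*$ are periodic solutions of $\dot v+v=\mathbf 1+M(v^*)^+$, so they coincide. Thus $x^*$ solves (1) for $\varepsilon=0$. Shift time so that $v^*(1)\in\mathcal B_r$. Start (1) near $x^*(0)$, with $z$ and $u$ near their steady values. For small $\varepsilon$, Tikhonov's theorem (Kokotović, Khalil & O'Reilly, 1986) places $v(1)$ within $\eta$ of $v^*(1)$. From then on (3) holds by Lemma 1(a). ∎

We apply the lemma to two sequences with weights in $[K,(1+\rho)K]$, where $\rho>0$.

First, fix $K$. Take $w_-=K$, $w=(1+\rho/2)K$, $w_+=(1+\rho)K$, and $k=L\to\infty$. Then $\bar c_\pm=w_\pm/w$, and the lemma applies. The same argument covers the simulation weights quoted in Section 3.2.4, with equal inputs, the groups taken as modules, and each $\beta_4$ equal to $0.099$ or $0.101$.

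Second, let $K\to\infty$. Put $k=\lfloor1/\rho\rfloor+2$, so that $k/(k-1)<1+\rho$, and choose $k/(k-1)<b<b'<1+\rho$. Take $w_-=K$, $w=w_+=bK$, and $L=\lceil b'K\rceil$. Then
$$
\bar c_-=\frac k{(k-1)b}<1<\frac k{k-1}=\bar c_+,\qquad\frac{w+s}L\to\frac b{b'}<1 .
$$
These networks fail with $n/K\to kb'$. This limit can be made arbitrarily close to
$$
\frac{k^2}{k-1}=k+1+\frac1{k-1}\le\frac1\rho+4.
$$

Combining these examples with Theorem 1, and with Theorem 2 for $\delta=\rho K$, gives our third result.

**Theorem 3.** *Fix $s\in[0,1)$ and $\rho>0$. For $K>1-s$, let $N(K,\rho)$ be the supremum of the sizes $n$ such that every all-to-all network with at most $n$ candidates, $s_i=s$, and $W_{ij}\in[K,(1+\rho)K]$ decides with fast inhibition. Then $N(K,\rho)$ is finite, and*
$$
\max\Big(1,\frac1\rho\Big)\le\liminf_{K\to\infty}\frac{N(K,\rho)}K\le\limsup_{K\to\infty}\frac{N(K,\rho)}K\le\frac1\rho+4. \tag{16}
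$$
*The networks that give the upper bounds fail on an open set of initial states, even with instantaneous inhibition.*

The ratio of the two bounds tends to 1 as $\rho\to0$. Taking $\rho$ large shows that the condition $W_{ij}>n$ in Theorem 1 is asymptotically optimal within a factor of 4.

### 3.5 Coupling any number of saturating WTAs

The waves persist because silent groups forget the differences that they amplified while active. Strong self-excitation can outweigh this loss if a ceiling keeps activity bounded. Let all $h_i$ be finite, in the normalized units, and suppose that

$$
s_j\ge1,\qquad s_j>h_j\sum_iW_{ij},\qquad W_{ji}h_i>1+(s_j-1)h_j\quad(i\sim j). \tag{17}
$$

Now $g_j\ge1$ on $(-\infty,h_j]$, and $\sup_{v\ge0}g_j=1+(s_j-1)h_j$. So Lemma 3 applies with $\theta_i$ slightly below $h_i$. A winner eventually has $\dot v_i\ge1-\eta$ whenever $v_i\le h_i$, so $x_i\to h_i$. Again it suffices to show that $U$ is almost always empty.

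Fix a nonempty $U$ and an integer $t_0$. Consider the solutions with this undecided set for which, after $t_0$, (3) holds, the members of $U$ stay below their ceilings, and their neighbors outside $U$ are silent. For $i\in U$,
$$
\dot v_i\ge1-\eta-\sum_{j\in U}W_{ij}h_jD_j .
$$
Choose $\kappa\in(0,1)$ with $h_j\sum_iW_{ij}\le\kappa s_j$ for all $j$. Summing over $U$ and integrating gives
$$
\int_{t_0}^t\sum_{j\in U}\big((s_j-\eta)D_j-1\big)\ge\Big(\frac{1-\eta}\kappa-1-\eta\Big)|U|\,t-O(1), \tag{18}
$$
which tends to infinity for small $\eta$.

The set $U$ is a union of modules, since the candidates of a module are mutual neighbors and have the same other neighbors. The adjacent modules outside $U$ are silent, so their relay outputs are determined by their own states at $t_0$. Fix the state outside $U$ at that time. The modules of $U$ then form a circuit (1) with a prescribed extra input to its inhibitory units. Lemma 1(b) still applies, because this input cancels between two solutions.

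By (18), the Jacobian determinant of this subcircuit tends to infinity along the solutions under consideration. Its integral over those that stay in a given cube is at most the volume of the cube. By Fatou's lemma they form a null set in each slice. Fubini's theorem and the bi-Lipschitz flow on $[0,t_0]$ give a null set of initial states. There are countably many choices of $U$ and $t_0$, which proves our last result.

**Theorem 4.** *A network with finite ceilings that satisfies (17) decides with fast inhibition, on any competition graph.*

For example, suppose each candidate has at most $\Delta\ge1$ neighbors, the nonzero weights lie in $[K,(1+\rho)K]$, $s_i=K/2$, and $h_i=2/K$. Then (17) holds as soon as $K>4(1+\rho)\Delta$. With instantaneous inhibition, these fixed parameters work for every network size.

## 4 Discussion

With symmetric weights and instantaneous inhibition, the number of competitors does not affect whether a hard WTA settles. Theorem 3 shows that this independence of size is lost under any fixed mismatch. Beyond the capacity, each candidate still has its own stable winning state. Nevertheless, groups of tied candidates can pass activity around so that none becomes strong enough to commit. These oscillations need no inhibitory lag, unlike those studied by Ermentrout (1992), and an analysis of the winning states cannot detect them.

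The results put a number on the precision that competition through inhibitory synchrony requires. At high gain $K$, guaranteeing a decision among $n\gg K$ competitors requires a relative mismatch of about $K/n$ or less, and this suffices. Very imprecise wiring is tolerated if inhibition scales with network size or, for saturating units with strong self-excitation, with the number of neighbors.

Several limits should be kept in mind. The capacity is a worst case over weights, and the open set of failing states may be small. By (2), the mismatch includes differences between inputs, so Theorem 2 is most informative for near ties. The theorems guarantee a valid set of winners, which need not contain the largest input. The exceptional null set cannot be removed, since exactly tied candidates can remain tied. We have not estimated $\varepsilon_0$, and make no claim when inhibition is as slow as excitation. Finally, for unrestricted mismatch the exact constant between 1 and 4 remains open.

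## 5 Appendix: Fast inhibition

We prove Lemma 1. In normalized variables, write (1) as
$$
\dot x+x=f(v),\quad v=\mathbf 1+\alpha x-Fu,\quad\varepsilon\dot z=\Lambda_1(Px-z),\quad\varepsilon\dot u=\Lambda_2(Qz-u).
$$
Here $F,P,Q\ge0$ and $B=FQP$. The matrix $\alpha$ is diagonal, and $\Lambda_1,\Lambda_2$ are positive diagonal. We use these equations on the whole space. The arguments below also cover $\varepsilon=0$, with the kernels replaced by point masses and $\widetilde M=M$.

**(a)** Solving the two linear stages gives
$$
(Fu)_i(t)=\sum_jB_{ij}(k_{ij}*x_j)(t)+\omega_i(t).
$$
The convolution is over $[0,t]$, and $k_{ij}$ is the probability density of a sum of two exponential times with means $O(\varepsilon)$. The transient $\omega_i$ is nonnegative. For bounded initial data, $\omega_i$, $\dot\omega_i$ and $k_{ij}$ tend to zero uniformly on $t\ge1/2$ as $\varepsilon\to0$.

With ceilings, boundedness is immediate. Otherwise, $u\ge0$ gives $\dot x_i\le c(x_i+1)$ for a constant $c$, and so $x_i(t-\tau)+1\ge e^{-c\tau}(x_i(t)+1)$. For $t\ge1/2$ it follows that
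$$
k_{ii}*x_i\ge\chi_ix_i-1,\qquad\chi_i=\int_0^{1/2}k_{ii}(\tau)e^{-c\tau}\,d\tau\to1 .
$$
Thus $v_i\le1+B_{ii}+(\alpha_i-\chi_iB_{ii})x_i$, and the coefficient of $x_i$ tends to $s_i<1$. Hence every nonnegative solution enters a bounded set independent of small $\varepsilon$, and solutions from a bounded set are uniformly bounded. It suffices to treat the latter.

Put $r=f(v)$. Uniformly on $t\ge1/2$,
$$
\dot v_i+v_i=1+\alpha_ir_i-\sum_jB_{ij}\,k_{ij}*r_j+o(1).
$$
So $r$ is Lipschitz there, with a constant independent of $\varepsilon$. Therefore $k_{ij}*r_j-r_j\to0$ uniformly on $t\ge1$, which gives (3).

**(b)** The slices are the sets on which $z-Px$ and $u-QPx$ are constant. For any measurable diagonal $D(t)$ with entries in $[0,1]$, consider the matrix equations
$$
\dot Z=\varepsilon^{-1}\Lambda_1(P-Z)+ZA,\qquad\dot V=\varepsilon^{-1}\Lambda_2(QZ-V)+VA,
$$
where $A=\mathrm{Id}-D(\alpha-FV)$, $Z(0)=P$ and $V(0)=QP$.

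While $Z$ and $V$ are within distance 1 of their initial values, $ZA$ and $VA$ are bounded independently of $\varepsilon$ and $D$. Variation of constants then gives $Z-P=O(\varepsilon)$ and $V-QP=O(\varepsilon)$. For small $\varepsilon$ these bounds therefore hold for all time. When $Z,V\ge0$, the matrix $A$ is Metzler, so any vanishing entry of $Z$ or $V$ has nonnegative derivative. Hence $Z$ and $V$ stay nonnegative, and $\widetilde M=\alpha-FV$ has the stated properties.

If $\dot\xi=-A\xi$, substitution shows that $(\xi,Z\xi,V\xi)$ solves the linearized circuit with slopes $D(t)$. The difference of two solutions from one slice solves this linear system, with $D$ given by difference quotients of $f$, and starts in the form $(\xi,P\xi,QP\xi)$. By uniqueness, the difference in $x$ obeys $\dot\xi=-A\xi$.

Since $A$ is bounded, $\Phi_t$ is bi-Lipschitz. Its image is closed, and is open by invariance of domain, so it is onto. Since $A$ is Metzler, the backward evolution preserves nonnegative vectors, so $\Phi_t^{-1}$ preserves order.

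For Lipschitz $v_i$, we have $\nabla f_i(v_i)=\mathbf 1_{\{0<v_i<h_i\}}\nabla v_i$ almost everywhere (Evans & Gariepy, 1992). Differentiating the integral form of (1) along the slice and using Fubini's theorem gives the same linear system with these slopes. This proves (4).

**(c)** With $D$ constant, the equations for $z$ and $u$ form a fast linear subsystem whose matrix is triangular with negative diagonal. Substituting its steady state leaves $-\mathrm{Id}+DM$. The statement is then the standard separation of the spectrum into slow and fast eigenvalues (Kokotović et al., 1986, Chapter 2). ∎
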